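# How Much Can the Sampler Help? Sharp In-sample Rates for Laplacian Regularization over All Label-independent Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample-based approximate regularization (SAR) lets the user choose where, and along which directions, a function is penalized. We determine what this freedom is worth for first-order penalties, when the features are rich or piecewise constant and the sampler does not see the labels. SAR then amounts to Laplacian smoothing on an arbitrary weighted graph.

Let the inputs have a density bounded above and below on $[0,1]^d$, and let the target be Hölder of order $1<\alpha\le2$. The best in-sample squared error over all graphs has order $n^{-2\alpha/(2\alpha+d)}$ for $d\le3$, order $(\log n/n)^{\alpha/(\alpha+2)}$ for $d=4$, and order

$$n^{-2\alpha/(2\alpha+d+(\alpha-1)(d-4))}\qquad\text{for } d\ge5 .$$

More smoothness does not help, since linear targets already force the rate for $\alpha=2$. For $d\ge4$ and $1<\alpha\le 2$, leave-one-out predictions can still attain the classical minimax rate, but only if the fitted values are inconsistent.

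## 1. Introduction

A derivative penalty expresses a belief about where and how a function should be smooth. The SAR method of Bachman et al. (2014) makes such beliefs easy to encode. The user supplies a point sampler and a direction sampler, and the penalty is an average of squared finite differences.

For the first-order penalty, Bachman et al. prove a risk bound that can be tuned to order $n^{-1/2}$, up to logarithms. The input dimension enters only its constants. The bound does depend on the features, through the smallest eigenvalue of the penalty matrix. The authors ask how the two samplers influence the estimator, and how SAR is related to Laplacian-based regularization.

We study these questions when the features are too flexible to supply smoothness themselves. Particular first-order penalties are known to have difficulties in this regime. The ordinary gradient penalty degenerates for $d\ge2$ (Nadler et al., 2009), and the guarantees for neighborhood graphs deteriorate from $d=4$ on (Green et al., 2021). These results leave room for a better sampler, which could be anisotropic, nonlocal, multiscale, or tailored to the observed inputs.

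We find the exact in-sample rate of the best label-independent sampler. It matches the classical minimax rate for Hölder smoothness $\alpha$ if and only if

$$\alpha\le1,\qquad\text{or}\qquad \alpha\le2\ \text{ and }\ d\le3 .$$

For $d\ge5$, no such sampler fits all $d$ coordinate functions faster than $n^{-2/d}$.

The obstruction is probabilistic. The weights of a Laplacian smoother are occupation times of a random walk. If the smoother nearly preserves linear functions, the walk is nearly a martingale, and a martingale cannot spread out without lingering near its starting point. In four or more dimensions, this puts too much weight on too few labels.

Section 2 reduces SAR to graphs and Section 3 describes two samplers. Section 4 states the results and compares them with earlier work, and Section 5 discusses their scope.

## 2. First-order regularizers and graphs

A *probe* is a triple $(x,s,\epsilon)$ consisting of a point, a unit direction and a step length. We consider all penalties

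$$J(f)=\int\Big(\frac{f(x+\epsilon s)-f(x)}{\epsilon}\Big)^2\,d\pi(x,s,\epsilon),\tag{1}$$

where $\pi$ is a finite, compactly supported measure. When $\epsilon=0$, the quotient means $s^\top\nabla f(x)$. The mass of $\pi$ absorbs the regularization coefficient. This form covers the exact first-order penalty of Bachman et al. (2014) and its sampled versions, with forward or central differences.

Let $X_1,\dots,X_n$ be distinct inputs. We allow three kinds of feature space $\mathcal F$.

- **(F1)** There are finitely many probes, all with positive steps, and $\mathcal F$ interpolates arbitrary values at the inputs and the probe endpoints. Gaussian RBFs centred at these points are an example.
- **(F2)** $\mathcal F$ is a dense subspace of the $C^1$ functions on a closed ball containing the inputs and probes. This is the limit of increasingly rich smooth features.
- **(F3)** $\mathcal F$ is spanned by the indicators of a finite measurable partition, and the steps are bounded away from zero.

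Define the reduced penalty

$$R(y)=n\inf\{J(f): f\in\mathcal F,\ f(X_i)=y_i\text{ for all }i\}.$$

The fitted values of $J$-regularized least squares minimize $\sum_i(y_i-Y_i)^2+R(y)$. They equal $SY$ for an $n\times n$ *smoother matrix* $S$.

A *graph Laplacian* is a symmetric matrix $L$ with $y^\top Ly=\sum_{i<j}W_{ij}(y_i-y_j)^2$ for some $W_{ij}\ge0$. Let $\mathcal S_n$ be the closure of the set of all matrices $(I+L)^{-1}$. Its members are symmetric, have nonnegative entries and unit row sums, and satisfy $0\preceq S\preceq I$.

**Proposition 1.** *Under (F1), (F2) or (F3), the smoother matrix belongs to $\mathcal S_n$. Conversely, every $(I+L)^{-1}$ arises from a penalty (1) under (F1).*

This is the classical elimination of interior nodes from a resistor network (see Dörfler & Bullo, 2013), applied to SAR. Optimizing over samplers therefore means optimizing over $\mathcal S_n$.

## 3. Two Samplers

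### 3.1. A sampler for fitting

The first construction uses two length scales. Inputs are pooled in small cells of side $1/m$, and the cell values are smoothed over a longer distance $h$.

> **Algorithm 1** CellSampler($m,h$)
>
> 1. Divide $[0,1]^d$ into equal cubes indexed by $u\in G=\{0,\dots,m-1\}^d$, with centres $c_u$. Use their indicators as features.
> 2. For each $u$ and each axis $a$ with $u_a\le m-2$, take $(u_a+1)(m-1-u_a)$ copies of the probe $(c_u,e_a,1/m)$.
> 3. Scale the penalty on the cell values $z$ to equal $m^{-d}z^\top\Lambda z$, where
> $$z^\top\Lambda z=h^2\sum_{u,a}(u_a+1)(m-1-u_a)(z_{u+e_a}-z_u)^2 .$$

Direction $e_a$ is probed with intensity roughly proportional to $x_a(1-x_a)$, which removes the usual boundary bias. Penalty weights that vanish at the boundary were used for univariate splines by Oehlert (1992). The algorithm uses neither the inputs nor their density.

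### 3.2. A sampler for predicting

The second construction assumes that the input density $q$ is known. Let $b_k(t)=\binom mk t^k(1-t)^{m-k}$, and define the Bernstein–Durrmeyer kernel (Derriennic, 1981)

$$K(x,x')=\prod_{a=1}^d\Big[(m+1)\sum_{k=0}^m b_k(x_a)b_k(x'_a)\Big].$$

We join every pair of inputs, with weight

$$W_{ij}=\lambda\,\frac{K(X_i,X_j)}{q(X_i)q(X_j)},\tag{2}$$

and take $\lambda>0$ very small. The resulting estimator nearly interpolates its labels.

## 4. Theoretical Analysis

We first study the fitted values (Theorem 2), and then predictions at held-out inputs (Theorem 3). Both lower bounds rest on an inequality that holds for any point set (Theorem 4). The proofs are in Appendix A.

The inputs are i.i.d. with a density $q$ on $[0,1]^d$, where $0<q_-\le q\le q_+<\infty$. The labels are $Y_i=f(X_i)+\xi_i$. The $\xi_i$ are i.i.d. with mean zero and variance one, and are independent of the inputs.

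A *rule* chooses $S\in\mathcal S_n$ as a measurable, possibly randomized, function of the inputs. It may know $q$ and the smoothness of $f$, but it does not see the labels.

With $k=\lceil\alpha\rceil-1$, let $\mathcal H^\alpha$ consist of the functions on $\mathbb R^d$ whose partial derivatives of orders $0,\dots,k$ are bounded by one, and whose derivatives of order $k$ are $(\alpha-k)$-Hölder with constant one. The classical minimax rate for this class is $n^{-2\alpha/(2\alpha+d)}$ (Stone, 1982). Constants depend only on $d,\alpha,q_-,q_+$ unless stated otherwise, and $n$ is sufficiently large.

We identify $f$ with its vector of values at the inputs. Write $\|y\|_n^2=\frac1n\sum_i y_i^2$ and $B(f)=\|(I-S)f\|_n$. The in-sample risk of a rule is

$$\mathcal R(f)=\mathbb E\|SY-f\|_n^2=\mathbb E\Big[B(f)^2+\frac1n\sum_{i,j}S_{ij}^2\Big].\tag{3}$$

For $1<\alpha\le2$, define

$$\rho_n(\alpha)=\begin{cases}n^{-2\alpha/(2\alpha+d)},& d\le3,\\[2pt] (\log n/n)^{\alpha/(\alpha+2)},& d=4,\\[2pt] n^{-2\alpha/(2\alpha+d+(\alpha-1)(d-4))},& d\ge5 .\end{cases}$$

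For $\alpha>2$, set $\rho_n(\alpha)=\rho_n(2)$.

**Theorem 2 (Best in-sample rate).** *For every $d\ge1$ and $\alpha>1$,*

$$c\,\rho_n(\alpha)\le\inf_{\text{rules}}\ \sup_{f\in\mathcal H^\alpha}\mathcal R(f)\le C\rho_n(\alpha).$$

*Algorithm 1 attains the upper bound. Moreover, every rule has $\mathcal R(f)\ge c\,\rho_n(2)$ for at least one of the $d$ coordinate functions $f(x)=x_a$.*

For $\alpha\le1$ nothing is lost. The histogram estimator is the case $J=0$ of (F3). Its risk is $O(m^{-2\alpha}+m^d/n)$, which gives the minimax rate.

For $\alpha>1$, the term $(\alpha-1)(d-4)$ measures the price of using a first-order penalty. In dimension 13, for example, the best rate is $n^{-2/15}$ for Lipschitz targets. It improves only to $n^{-2/13}$ for linear targets, although the minimax rate over all of $\mathcal H^2$ is $n^{-4/17}$.

**Remark 1.** Tuning the regularization coefficient to the target does not remove the obstruction. With probability tending to one over the inputs, every Laplacian $L$ admits a single $f\in\mathcal H^\alpha$ on which $(I+\lambda L)^{-1}$ has conditional risk at least $c\rho_n(\alpha)$ for all $\lambda>0$.

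We now turn to prediction. Remove the $i$th term from the loss and keep the penalty unchanged. The value predicted at $X_i$ is

$$\hat y_i^{-}=\frac{\sum_{j\ne i}S_{ij}Y_j}{1-S_{ii}} .$$

This is the leave-one-out identity (Wahba, 1990). It holds because a minimizer of the new problem also solves the full problem with $Y_i$ replaced by its own prediction. If $S_{ii}=1$, the prediction is undetermined and we set it to zero. The prediction risk satisfies

$$\mathcal P(f):=\mathbb E\,\frac1n\sum_i\big(\hat y_i^{-}-f(X_i)\big)^2\ \ge\ \mathbb E\Big[B(f)^2+\frac1n\sum_{i\ne j}S_{ij}^2\Big].\tag{4}$$

If the features and probes are independent of the data, $\mathcal P(f)$ is the usual out-of-sample risk with $n-1$ examples.

The diagonal of $S$ is absent from the variance term in (4). A rule might therefore try to place the unavoidable local weight there, at the cost of increasing its degrees of freedom $\operatorname{tr}S$. To quantify this, define for $0<\kappa<1$

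$$\Psi(\kappa)=\begin{cases}1,&d\le3,\\ \log(1/\kappa),&d=4,\\ \kappa^{4-d},&d\ge5.\end{cases}$$

**Theorem 3 (Optimal prediction requires overfitting).** *Let $d\ge4$ and $1<\alpha\le2$.*

*(a) There is a constant $\theta_0>0$ with the following property. If $\rho_n(\alpha)^{1-1/\alpha}\le\theta\le\theta_0$, then every rule with $\mathbb P\{\operatorname{tr}S\le\theta n\}\ge1/2$ satisfies*

$$\sup_{f\in\mathcal H^\alpha}\mathcal P(f)\ge c\,\Big(\frac{\Psi(\sqrt\theta)}{n}\Big)^{2\alpha/(2\alpha+d)} .$$

*(b) The graph (2), with suitable $m$ and $\lambda$, has $\sup_{f\in\mathcal H^\alpha}\mathcal P(f)\le Cn^{-2\alpha/(2\alpha+d)}$.*

*(c) For every $A>0$ there is $c_A>0$ such that the following holds for all $n$ large enough in terms of $A$. Any rule with $\sup_{f\in\mathcal H^\alpha}\mathcal P(f)\le An^{-2\alpha/(2\alpha+d)}$ has $\mathcal R(f)\ge c_A$ for every $f$.*

At the smallest permitted $\theta$, the bound in (a) has order $\rho_n(\alpha)$. Thus the lower bound of Theorem 2 also applies to prediction, unless the degrees of freedom are large. By (c), a rule that predicts at the minimax rate must retain a constant fraction of the noise in its fitted values.

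Both lower bounds come from the next inequality, which holds for all edge weights and all point sets.

**Theorem 4 (Local weight of a Laplacian smoother).** *Let $x_1,\dots,x_n\in\mathbb R^d$, $S\in\mathcal S_n$ and $0<r\le h$. Suppose that*

$$\frac1n\sum_i\Big|x_i-\sum_jS_{ij}x_j\Big|<\frac r{40}\qquad\text{and}\qquad\frac1n\sum_{i,j}S_{ij}|x_i-x_j|<h .$$

*Then, for a constant $c_d>0$ depending only on $d$,*

$$\frac1n\sum_{i,j:\,|x_i-x_j|\le r}S_{ij}\ \ge\ c_d\,\frac{r^2}{h^2}.$$

An ordinary local average of bandwidth $h$ places weight about $(r/h)^d$ within distance $r$. Theorem 4 forces weight of order at least $(r/h)^2$, down to the accuracy with which linear functions are reproduced. Spread over $nr^d$ labels, that weight contributes variance $r^{4-d}/(nh^4)$. This explains why dimension four is critical.

We close with a comparison to earlier work. The closest results are those of Sadhanala et al. (2016) for grids and Green et al. (2021) for neighborhood graphs. Over the first-order Sobolev class, Green et al. obtain the in-sample rates $n^{-2/(2+d)}$ for $d\le3$, $(\log n/n)^{1/3}$ for $d=4$, and $(\log n/n)^{4/(3d)}$ for $d\ge5$. The special role of dimension four is thus already visible in their upper bounds, where it comes from the spectrum of a particular graph. Theorem 2 shows that for $\alpha>1$ no graph avoids it. For $\alpha\le1$ a suitable graph does avoid it, so our theorem does not decide whether their bounds are tight for neighborhood graphs.

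Saturation at smoothness two is classical for positive operators (Korovkin, 1960), and Li et al. (2023) prove saturation for kernel ridge regression with a fixed kernel. Positivity alone cannot explain our rates for $d\ge4$, since the predictions in Theorem 3(b) also use nonnegative weights. Belkin et al. (2019) show that interpolation is compatible with minimax prediction, and Cheng et al. (2022) show that near-interpolation can be necessary in overparameterized linear regression. Theorem 3(c) is a necessity result for Laplacian regularization in fixed dimension. We know of no earlier lower bound of the orders above that holds over all graphs.

## 5. Discussion

Under (F1)–(F3), designing a first-order sampler is the same as designing a graph. Good design removes boundary bias and adapts to a rough input density. However, no label-independent design improves on the in-sample rate of Algorithm 1.

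The assumptions on the features matter. A small smooth feature space regularizes the estimator by itself, and linear features trivially learn linear targets. Our bounds therefore do not conflict with those of Bachman et al. (2014). They also do not cover the higher-order penalties in that paper's experiments, although they give a reason to prefer such penalties.

We have not shown that Theorem 3(a) is sharp throughout its range of $\theta$. Graphs built from the labels are also outside our analysis.

## A. Proofs

**Proof of Proposition 1.** Under (F1) or (F2), the infimum defining $R$ may be taken over all $C^1$ functions. Under (F1), this is because only finitely many function values matter. Under (F2), $J$ is continuous on $C^1$, and a dense subspace is dense in every closed affine subspace of finite codimension.

Hence $R(y)=y^\top Ly$ for a positive semidefinite $L$, and constant functions show that $L\mathbf 1=0$. Replacing $f$ by $\sqrt{f^2+\eta^2}$ does not increase (1). Letting $\eta\to0$ gives $R(|y|)\le R(y)$, with absolute values taken entrywise. The choice $y=e_i-e_j$ gives $L_{ij}\le0$, so $L$ is a graph Laplacian.

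Under (F3), $J$ is a Laplacian form in the cell values $z$. Let $u(i)$ be the cell containing $X_i$, and put

$$R_t(y)=\min_z\Big\{t\sum_i(y_i-z_{u(i)})^2+nJ(z)\Big\}.$$

This form also vanishes on constants and does not increase under absolute values, so its matrix $L_t$ is a Laplacian. It is the Moreau envelope of $R$: each eigenvalue $\ell\in[0,\infty]$ of $R$ is replaced by $(1/t+1/\ell)^{-1}$. Therefore $(I+L_t)^{-1}\to S$ as $t\to\infty$.

For the converse, give mass $W_{ij}|X_i-X_j|^2/n$ to the probe from $X_i$ to $X_j$, for each $i<j$. ∎

The next proof combines two known devices: the resolvent martingale of Kipnis & Varadhan (1986), and the counting of martingale oscillations by stopping times (see Pisier & Xu, 1988).

**Proof of Theorem 4.** The hypotheses are open conditions on $S$ and the conclusion is closed, so we may assume $S=(I+L)^{-1}$. Put $b=r/40$.

Let $(Z_t)$ be the continuous-time Markov chain on $\{1,\dots,n\}$ with generator $-L$, started from the uniform distribution. This distribution is stationary. If $T$ is an independent exponential time of mean one, then

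$$\mathbb P\{Z_0=i,\ Z_T=j\}=S_{ij}/n .$$

Regard $x$ and $g=Sx$ as $\mathbb R^d$-valued functions of the state. Since $Lg=x-g$, the process

$$M_t=g(Z_t)-g(Z_0)+\int_0^t(x-g)(Z_u)\,du$$

is a martingale. By stationarity and the hypotheses, $\mathbb E|M_T|\le(h+2b)+b\le4h$. Since $\mathbb E|M_t|$ is nondecreasing and $\mathbb P\{T\ge1\}=1/e$, we get $\mathbb E|M_1|\le 4eh$.

*Counting oscillations.* Set $\tau_0=0$ and

$$\tau_{k+1}=1\wedge\inf\{t>\tau_k:|M_t-M_{\tau_k}|\ge r/4\}.$$

Let $k^*$ be the number of nonempty intervals $[\tau_k,\tau_{k+1})$. By right-continuity,

$$\sum_k|M_{\tau_{k+1}}-M_{\tau_k}|^2\ge(k^*-1)\,r^2/16 .$$

By optional sampling, $(M_{\tau_k})_k$ is a martingale with $\mathbb E|M_{\tau_k}|\le4eh$. Lemma 8, applied to each coordinate, shows that the left side is at most $C_dh^2$ with probability at least $3/4$. Markov's inequality gives $\int_0^1|x-g|(Z_u)\,du\le4b$ with probability at least $3/4$. As $r\le h$, with probability at least $1/2$ we have both

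$$k^*\le C_d'\,h^2/r^2\qquad\text{and}\qquad\int_0^1|x-g|(Z_u)\,du\le4b.\tag{5}$$

*Counting pairs of times.* On the event (5), the set $\mathcal T=\{t\in[0,1):|x-g|(Z_t)\le8b\}$ has measure at least $1/2$. If $t,t'\in\mathcal T$ lie in the same interval $[\tau_k,\tau_{k+1})$, then

$$|x(Z_t)-x(Z_{t'})|\le|M_t-M_{t'}|+4b+16b\le r .$$

By Cauchy–Schwarz, such pairs $(t,t')$ have area at least $1/(4k^*)$.

Put $p(t)=\mathbb P\{|x(Z_t)-x(Z_0)|\le r\}$. Taking expectations and using stationarity,

$$\frac{r^2}{8C_d'h^2}\le2\int_0^1p(t)\,dt\le2e\int_0^\infty e^{-t}p(t)\,dt=\frac{2e}{n}\sum_{|x_i-x_j|\le r}S_{ij}.\qquad∎$$

Three lemmas turn Theorem 4 into risk bounds. The first derives its hypotheses from small bias.

**Lemma 5.** *Let $1<\alpha\le2$ and $0<h\le1/2$. There is a distribution $\Pi_h$ on $\mathcal H^\alpha$, independent of the inputs and of $S\in\mathcal S_n$, such that $\int B(f)^2d\Pi_h\le h^{2\alpha}$ implies*

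$$\frac1n\sum_i\Big|X_i-\sum_jS_{ij}X_j\Big|<C_1h^\alpha,\qquad\frac1n\sum_{i,j}S_{ij}|X_i-X_j|<C_1h .$$

*For $\alpha=2$, the distribution is uniform on $d$ functions that equal $c\,x_a$ on the cube.*

*Proof.* For a small constant $c$, each $c\,x_a$ extends from the cube to a member of $\mathcal H^\alpha$. The first inequality follows from Cauchy–Schwarz whenever each of these functions has probability at least $1/(2d)$.

For $\alpha=2$, the second follows from Jensen's inequality and

$$\frac1n\sum_{i,j}S_{ij}|X_i-X_j|^2=2\sum_a\langle x_a,(I-S)x_a\rangle_n\le2\sum_aB(x_a)\le Ch^2 .$$

For $\alpha<2$, give half the probability to the linear functions. Give the other half to $c\,\omega^{-\alpha}\cos(\omega x_a)$ and $c\,\omega^{-\alpha}\sin(\omega x_a)$, which lie in $\mathcal H^\alpha$ for $\omega\ge1$. Choose the axis and the type uniformly, and choose $\omega$ with density proportional to $\omega^{\alpha-2}$ on $[1,1/h]$. The normalizing integral is at most $Ch^{1-\alpha}$ because $\alpha>1$.

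Define

$$\chi_a(\omega)=\frac1n\sum_{i,j}S_{ij}\big(1-\cos\omega(X_{ia}-X_{ja})\big)\le2 .$$

This equals the sum of $\langle f,(I-S)f\rangle_n$ over $f=\cos(\omega x_a)$ and $f=\sin(\omega x_a)$. Hence $\chi_a(\omega)\le B(\cos\omega x_a)+B(\sin\omega x_a)$, and

$$\int_1^\infty\frac{\chi_a(\omega)}{\omega^2}\,d\omega\le Ch^{1-\alpha}\int B(f)\,d\Pi_h+2h\le Ch .$$

For $|t|\le1$, a change of variables gives $\int_1^\infty(1-\cos\omega t)\,\omega^{-2}d\omega\ge c|t|$. Apply this with $t=X_{ia}-X_{ja}$ and sum over $a$. ∎

**Lemma 6.** *With probability $1-O(\log n/n)$, the inputs are regular, meaning that*

$$\#\{(i,j):|X_i-X_j|\le r\}\le Cn^2r^d\qquad\text{for all }r\ge n^{-1/d}.$$

*Proof.* For a fixed $r\ge n^{-1/d}$, the count has mean at most $n+Cn^2r^d\le C'n^2r^d$. Only pairs that share an index are dependent, so its variance is at most $C(n^2r^d+n^3r^{2d})\le C'n^3r^{2d}$. By Chebyshev's inequality, it exceeds its mean by $n^2r^d$ with probability $O(1/n)$. Take a union bound over the $O(\log n)$ radii $2^kn^{-1/d}\le2\sqrt d$, and use monotonicity in $r$. ∎

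**Lemma 7.** *There is a constant $0<\kappa_0\le1/e$ with the following property. Let the inputs be regular, $S\in\mathcal S_n$, $1<\alpha\le2$, $0<h\le1/2$ and $\kappa\le\kappa_0$. If $\kappa h\ge\max\{h^\alpha,n^{-1/d}\}$, then*

$$\int B(f)^2d\Pi_h+\frac1n\sum_{i,j}S_{ij}^2\ \ge\ c\min\Big\{h^{2\alpha},\frac{\Psi(\kappa)}{nh^d}\Big\}.$$

*If also $\operatorname{tr}S\le\kappa^2n$, the sum may be restricted to $i\ne j$.*

*Proof.* We may assume that the first term is at most $h^{2\alpha}$. Lemma 5 and Theorem 4, with $C_1h$ in place of $h$ and $C_1\ge1$, give

$$\frac1n\sum_{|X_i-X_j|\le r}S_{ij}\ge c_1\frac{r^2}{h^2}\qquad\text{for }C_2\kappa h\le r\le h,\tag{6}$$

for any $C_2\ge40C_1$.

If $\operatorname{tr}S\le\kappa^2n$, the diagonal contributes at most $\kappa^2\le r^2/(C_2h)^2$ to the left side. For large enough $C_2$, inequality (6) then holds over $i\ne j$ with $c_1/2$ in place of $c_1$. Fix such a $C_2$ and put $\kappa_0=C_2^{-2}$. The rest of the proof is the same for both ranges of summation. Write $v=\frac1n\sum S_{ij}^2$ over the relevant range.

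By Cauchy–Schwarz and regularity, the left side of (6) is at most $(Cnr^dv)^{1/2}$. Thus

$$v\ge c\,\frac{r^{4-d}}{nh^4}.$$

For $d\le3$ take $r=h$, and for $d\ge5$ take $r=C_2\kappa h$.

For $d=4$, let $r$ range over the radii $2^{-j}h$ in $[C_2\kappa h,h]$. Their number $k$ is at least $c\log(1/\kappa)$. Put

$$w_{ij}=\sum_r r^{-2}\,\mathbf 1\{|X_i-X_j|\le r\}.$$

This sum is at most $4/3$ times its largest term, so $w_{ij}^2\le2\sum_r r^{-4}\mathbf 1\{|X_i-X_j|\le r\}$. Regularity gives $\sum_{i,j}w_{ij}^2\le Cn^2k$. By (6) and Cauchy–Schwarz,

$$\frac{ck}{h^2}\le\frac1n\sum S_{ij}w_{ij}\le(Cnvk)^{1/2}.$$

Hence $v\ge ck/(nh^4)$. ∎

For $1<\alpha\le2$, put $h_n=\rho_n(\alpha)^{1/(2\alpha)}$. Direct substitution gives

$$h_n^{2\alpha}\asymp\frac{\Psi(h_n^{\alpha-1})}{nh_n^d}\qquad\text{and}\qquad h_n^\alpha\ge n^{-1/d}.\tag{7}$$

**Proof of Theorem 2.**

*Lower bound.* For $1<\alpha\le2$, apply Lemma 7 with $h=h_n$ and $\kappa=h_n^{\alpha-1}$, which tends to zero. By (7), on regular inputs the conditional risk averaged over $\Pi_h$ is at least $c\rho_n(\alpha)$. Take expectations over the inputs, using Lemma 6.

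For $\alpha=2$, the distribution $\Pi_h$ uses only multiples of the coordinate functions. By (3), $\mathcal R(tf)\ge\min\{1,t^2\}\mathcal R(f)$. This proves the last assertion of the theorem, and the lower bound for all $\alpha>2$.

*The estimator.* For $\alpha>2$, the class $\mathcal H^\alpha$ lies in a constant multiple of $\mathcal H^2$. It therefore suffices to treat $1<\alpha\le2$. Run Algorithm 1 with $h=h_n$ and $m=\lceil h^{-\alpha}\rceil$. By (7), $m^d\le Cn$.

Let $\Phi$ be the $n\times m^d$ matrix of cell indicators, and let $n_u$ be the number of inputs in cell $u$. The matrix $D=(m^d/n)\Phi^\top\Phi$ is diagonal, with entries $D_u=m^dn_u/n$. Since the grid is connected, $D+\Lambda$ is positive definite, and

$$S=(m^d/n)\,\Phi(D+\Lambda)^{-1}\Phi^\top .$$

*Upper bounding the variance.* Along each axis, $\Lambda/h^2$ acts by

$$z\mapsto(j+1)(m-1-j)(z_j-z_{j+1})+j(m-j)(z_j-z_{j-1}).\tag{8}$$

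This is the difference operator of the discrete Chebyshev polynomials. It sends $j^l$ to $l(l+1)j^l$ plus terms of lower degree. Consequently the eigenvalues of $\Lambda$ are $h^2\sum_al_a(l_a+1)$, for $l\in G$. With $\Gamma=(I+\Lambda)^{-1}$, comparison with an integral and (7) give

$$\|\Gamma\|_F^2\le\sum_{l\in G}(1+h^2|l|^2)^{-2}\le Ch^{-d}\,\Psi(h^{\alpha-1})\le Cnh^{2\alpha}.$$

The nonzero eigenvalues of $S$ are those of $D^{1/2}(D+\Lambda)^{-1}D^{1/2}$. Write the eigenvalues of the latter as $1\ge\sigma_1\ge\sigma_2\ge\cdots$. They are the min–max values of $z^\top Dz/z^\top(D+\Lambda)z$.

Let $k_0$ be the number of eigenvalues of $\Lambda$ below one, so that $k_0\le4\|\Gamma\|_F^2$. On the orthogonal complement of their eigenvectors, $z^\top(D+\Lambda)z\ge\frac12z^\top(I+\Lambda)z$. By the Courant–Fischer theorem, $\sigma_{k_0+k}$ is at most twice the $k$th largest eigenvalue of $D^{1/2}\Gamma D^{1/2}$. Therefore

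$$\operatorname{tr}S^2\le k_0+4\sum_{u,v}D_uD_v\Gamma_{uv}^2 .$$

We have $\mathbb ED_u^2\le q_+^2+q_+m^d/n\le C$, and so $\mathbb E[D_uD_v]\le C$. It follows that $\frac1n\mathbb E\operatorname{tr}S^2\le Ch^{2\alpha}$.

*Upper bounding the bias.* Let $f_h$ be the convolution of $f\in\mathcal H^\alpha$ with a smooth, even, compactly supported probability density at scale $h$. The standard estimates are

$$\|f-f_h\|_\infty\le Ch^\alpha,\qquad\|\nabla f_h\|_\infty\le C,\qquad\|\nabla^2f_h\|_\infty\le Ch^{\alpha-2}.$$

Put $z_u=f_h(c_u)$, so that $\|f-\Phi z\|_n\le Ch^\alpha$. The two coefficients in (8) are at most $m^2$ and differ by at most $m$. This remains true at the boundary, where we extend $z$ using $f_h$ and the extra value has coefficient zero. Hence

$$\|\Lambda z\|_\infty\le Ch^2(h^{\alpha-2}+1)\le Ch^\alpha .$$

Let $\zeta=(D+\Lambda)^{-1}\Lambda z$ and $Q=m^{-d}\zeta^\top(D+\Lambda)\zeta$. Then $(I-S)\Phi z=\Phi\zeta$ and $\|\Phi\zeta\|_n^2\le Q$. Thus

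$$B(f)\le Ch^\alpha+\sqrt Q,\qquad Q=m^{-d}\zeta^\top\Lambda z\le Ch^\alpha m^{-d}\sum_u|\zeta_u| .\tag{9}$$

Some cells may be empty, so the last sum needs care. For each $u$, choose an occupied cell at minimal $\ell_\infty$ distance $t_u$ in $G$, and a shortest grid path to it. Put

$$\ell_v=\#\{u:|u-v|_\infty\le t_u\}.$$

At most $\ell_v$ of the chosen paths visit $v$. Telescoping along the paths gives

$$\sum_u|\zeta_u|\le\sum_{v:\,n_v>0}\ell_v|\zeta_v|+\sum_{v,a}\ell_v|\zeta_{v+e_a}-\zeta_v|,$$

where the second sum is over grid edges. By Cauchy–Schwarz, $m^{-d}\sum_u|\zeta_u|\le\sqrt{Q\,\Xi}$, where

$$\Xi=m^{-d}\sum_{v:\,n_v>0}\frac{\ell_v^2}{D_v}+m^{-d}\sum_{v,a}\frac{\ell_v^2}{h^2(v_a+1)(m-1-v_a)} .$$

Together with (9), this gives $Q\le Ch^{2\alpha}\Xi$. It remains to show that $\mathbb E\,\Xi\le C$.

If $t_u\ge t$ for an integer $1\le t\le m$, then a specified set of at least $t^d$ cells is empty. This has probability at most $\exp(-q_-nt^d/m^d)\le e^{-ct}$. Minkowski's inequality gives

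$$(\mathbb E\ell_v^4)^{1/4}\le\sum_ue^{-c|u-v|_\infty/4}\le C .$$

Since $n_v$ is binomial,

$$\mathbb E\big[n_v^{-2}\mathbf 1\{n_v>0\}\big]\le6\,\mathbb E\frac1{(n_v+1)(n_v+2)}\le\frac6{(\mathbb En_v)^2}.$$

Thus $\mathbb E[D_v^{-2}\mathbf 1\{n_v>0\}]\le C$, and the first term of $\Xi$ has bounded expectation by Cauchy–Schwarz. The second term has expectation at most

$$\frac{C}{mh^2}\sum_{j=0}^{m-2}\frac1{(j+1)(m-1-j)}\le\frac{C\log m}{m^2h^2}\le Ch^{2\alpha-2}\log n\le C,$$

because $\alpha>1$. Hence $\mathbb EB(f)^2\le Ch^{2\alpha}$, and (3) completes the proof. ∎

**Proof of Remark 1.** On regular inputs, the argument above shows that every $S\in\mathcal S_n$ has conditional risk at least $c\rho_n(\alpha)$ on some $f\in\mathcal H^\alpha$. For $(I+\lambda L)^{-1}$, the spectral decomposition shows that each target's bias is nondecreasing in $\lambda$. The variance is continuous, nonincreasing, and equal to one at $\lambda=0$.

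If the variance always exceeds $c\rho_n(\alpha)/2$, any target will do. Otherwise choose $\lambda^*$ at which it equals this value. Some $f$ then has squared bias at least $c\rho_n(\alpha)/2$ at $\lambda^*$. Use the bias for $\lambda\ge\lambda^*$ and the variance for $\lambda\le\lambda^*$. ∎

**Proof of Theorem 3.**

*(a)* Put $\theta_0=\kappa_0^2$, $\kappa=\sqrt\theta$ and $h=(\Psi(\kappa)/n)^{1/(2\alpha+d)}$. The lower bound on $\theta$ says that $\kappa\ge h_n^{\alpha-1}$. It follows that $h\le h_n$, and hence that $\kappa h\ge h^\alpha$.

We also need $\kappa h\ge n^{-1/d}$. For $d=4$, we have $\kappa h\ge h^\alpha\ge n^{-\alpha/(2\alpha+4)}\ge n^{-1/4}$. For $d\ge5$,

$$n(\kappa h)^d=\kappa^4h^{-2\alpha}\ge h^{2\alpha-4}\ge1 .$$

With probability at least $1/4$, the inputs are regular and $\operatorname{tr}S\le\kappa^2n$. The off-diagonal form of Lemma 7 and (4) then give $\int\mathcal P(f)\,d\Pi_h\ge ch^{2\alpha}$.

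*(b)* Let $h=n^{-1/(2\alpha+d)}$ and $m=\lceil h^{-2}\rceil$. Define

$$a_{ij}=\frac{K(X_i,X_j)}{(n-1)q(X_j)},\qquad A_i=\sum_{j\ne i}a_{ij},\qquad U_i=\sum_{j\ne i}a_{ij}\big(Y_j-f(X_i)\big).$$

For the graph (2), $S=I-L+O(\lambda^2)$ as $\lambda\to0$. The leave-one-out weights $S_{ij}/(1-S_{ii})$ therefore tend to $a_{ij}/A_i$. Choose $\lambda$, depending on the inputs, so that each weight is within $n^{-2}$ of its limit. This changes each prediction by $O(1/n)$ in $L_2$, so it suffices to bound the limiting error $U_i/A_i$.

Given $X_i$, the summands of $A_i$ are independent, and so are those of $U_i$. By Lemma 9, Taylor's theorem and Jensen's inequality,

$$\mathbb E[A_i\mid X_i]=1,\qquad\big|\mathbb E[U_i\mid X_i]\big|=\Big|\int K(X_i,x)\big(f(x)-f(X_i)\big)dx\Big|\le Ch^\alpha .$$

The expected conditional variances of $A_i$ and $U_i$ are both at most

$$\frac Cn\iint K^2\le\frac C{nh^d}=Ch^{2\alpha}.$$

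Hence $\mathbb EU_i^2\le Ch^{2\alpha}$ and $\mathbb P\{A_i<1/2\}\le Ch^{2\alpha}$.

The limiting prediction is a convex combination of labels, so its mean squared error given the inputs is always at most $5$. Therefore

$$\mathbb E(U_i/A_i)^2\le4\,\mathbb EU_i^2+5\,\mathbb P\{A_i<1/2\}\le Ch^{2\alpha}.$$

*(c)* For $d\ge4$, $\Psi(\sqrt\theta)\to\infty$ as $\theta\to0$. Fix $\theta\le\theta_0$, depending on $A$ but not on $n$, so small that the bound in (a) exceeds $An^{-2\alpha/(2\alpha+d)}$. For large $n$, this $\theta$ is in the permitted range, and so $\mathbb P\{\operatorname{tr}S>\theta n\}>1/2$. By (3) and Cauchy–Schwarz,

$$\mathcal R(f)\ge\mathbb E\,\frac1n\sum_iS_{ii}^2\ge\mathbb E\Big(\frac{\operatorname{tr}S}n\Big)^2\ge\frac{\theta^2}2.\qquad∎$$

## B. Auxiliary Results

### B.1. A martingale inequality

**Lemma 8** (Weak-type square function inequality; Burkholder, 1966). *There is a universal constant $C$ such that every real martingale $(M_k)_{k\ge0}$ with $M_0=0$ satisfies, for all $t>0$,*

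$$\mathbb P\Big\{\sum_k(M_{k+1}-M_k)^2>t^2\Big\}\le\frac Ct\,\sup_k\mathbb E|M_k| .$$

### B.2. The Bernstein–Durrmeyer kernel

The following properties are standard. All integrals are over the unit cube.

**Lemma 9.** *The kernel $K$ is symmetric and is positive on the open cube. It satisfies $\int K(x,x')\,dx'=1$ and*

$$\Big|\int K(x,x')(x'-x)\,dx'\Big|\le\frac Cm,\qquad\int K(x,x')|x'-x|^2dx'\le\frac Cm,\qquad\iint K^2\le Cm^{d/2}.$$

*Proof.* By the product structure, it suffices to take $d=1$. Then $K(x,\cdot)$ is the density obtained by drawing $k\sim\mathrm{Binomial}(m,x)$ and then $x'\sim\mathrm{Beta}(k+1,m-k+1)$. Its mean is $(mx+1)/(m+2)$ and its variance is $O(1/m)$.

The associated integral operator is a positive semidefinite contraction, so $\iint K^2$ is at most its trace. Since $\sum_kb_k(x)^2\le\max_kb_k(x)\le C(mx(1-x))^{-1/2}$, the trace is

$$(m+1)\int_0^1\sum_kb_k(x)^2\,dx\le C\sqrt m.\qquad∎$$
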